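# Delayed Distributed Online Optimization with One Batch of Linear Oracle Calls per Round: Tight Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Thang and Trystram gave projection-free algorithms for online convex optimization under adversarial delays. They make one parallel batch of linear optimization calls per round, and their bound for smooth losses is of order $\sqrt{mB}$, where $m$ is the dimension and $B$ the total delay. We determine the best regret that one batch per round allows. With batches of at most $T$ calls, we obtain

$$O\big(\sqrt B+\min\{T^{3/4},(mT)^{1/4}\}\big)$$

over $T$ rounds, without smoothness and without knowing $B$. Even without delays, this improves on the known rate $\min\{T^{3/4},m^{1/4}\sqrt T\}$. For $m=T$, the regret drops from $T^{3/4}$ to $\sqrt T$. A network of diameter $\Delta$ adds only $\sqrt{\Delta T}$. For batches of polynomial size, we prove a lower bound that matches on every network up to a factor $(\log T)^{1/4}$. We also give a guarantee for every smaller batch size.

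**Keywords:** Online Learning · Distributed Learning · Delayed Feedback · Parallel Frank-Wolfe Algorithms

## 1 Introduction

A device that learns from a stream of data must often act before the outcomes of its earlier decisions are known. It may also be unable to project onto the constraint set in the time available. Frank-Wolfe methods replace projections by linear optimization, but they need many such steps per round to reach the optimal regret in high dimension.

When each step depends on the previous one, extra processors cannot shorten a round. The algorithms DeLMFW and De2MFW of Nguyen, Thang and Trystram [1] avoid this problem, because the $\sqrt T$ linear problems of a round can be solved simultaneously. In exchange, their regret bound is multiplied by a power of the dimension. We show that the true price of solving the problems simultaneously is an additive term, and we identify it.

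**Model.** There are $n$ agents on a connected graph of diameter $\Delta$, and a compact convex set $\mathcal K\subset\mathbb R^m$. The agents know one point of $\mathcal K$, taken as the origin, and have an oracle $\mathrm{LO}(z)\in\arg\max_{v\in\mathcal K}\langle z,v\rangle$. In round $t\le T$, agent $i$ does the following.

1. It plays $x^i_t\in\mathcal K$, and a convex loss $f^i_t$ is chosen.
2. It receives a subgradient $\nabla f^i_s(x^i_s)$ for each $s\in\mathcal F^i_t=\{s:s+d^i_s-1=t\}$, without time stamps.
3. It exchanges one message with each neighbor.
4. It submits one *batch* of at most $K$ directions to the oracle, all chosen before any answer of this round is seen.

The delays $d^i_t\ge1$ are arbitrary, unknown and fixed in advance. The losses may depend on the decisions made so far. With $F_t=\frac1n\sum_i f^i_t$, the regret and the total delay are

$$\mathcal R_T=\max_i\sum_{t=1}^T F_t(x^i_t)-\min_{u\in\mathcal K}\sum_{t=1}^T F_t(u),\qquad B=\frac1n\sum_{i=1}^n\sum_{t=1}^T d^i_t\ge T.$$

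The centralized setting is the case $n=1$, $\Delta=0$.

### 1.1 Our contribution

We prove three results.

- **Centralized setting (Theorem 1).** We bound the regret for every batch size $K$. The delay term $\sqrt B$ carries no dimension factor. For the batch size $\sqrt T$ of [1], the bound is never worse than theirs, up to a constant. It needs one subgradient per loss instead of $\sqrt T$ gradients, no smoothness, and no knowledge of $B$.
- **Distributed setting (Theorem 2).** The network adds $\sqrt{\Delta T}$, whereas in [1] it multiplies $\sqrt B$. Each agent sends at most one vector and one scalar to each neighbor per round.
- **Optimality (Theorem 3).** The three terms $\sqrt B$, $\sqrt{\Delta T}$ and $\min\{T^{3/4},(mT)^{1/4}\}$ are necessary for all randomized algorithms, the last one up to a logarithm.

*Table 1. Regret for unit diameter and Lipschitz constant. Here $d$ bounds the delays and $\rho$ is the spectral gap of the network. Our results are in bold.*

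| Algorithm | Distributed | Delays | Access to $\mathcal K$ per round | Regret |
|---|---|---|---|---|
| [2] | – | Yes | projection | $\sqrt B$ |
| [4] | Yes | Yes | projection | $\sqrt B+\rho^{-1/4}\sqrt{T\log n}$ |
| [5, 6] | – | – | $K$ sequential calls | $\sqrt T+(T^3/K)^{1/4}$ |
| [3] | – | Yes | one call | $T^{3/4}+dT^{1/4}$ |
| Perturbed leader [9, 10] | – | – | one batch | $m^{1/4}\sqrt T$ |
| DeLMFW [1], smooth losses | – | Yes | batch of $\sqrt T$ | $\sqrt{mB}$ |
| De2MFW [1], smooth losses | Yes | Yes | batch of $\sqrt T$ | $\mathrm{poly}(n,1/\rho)\sqrt{mB}$ |
| **DeBFW** | – | Yes | batch of $\sqrt T$ | $\sqrt B+(mT)^{1/4}+m^{1/6}\sqrt T$ |
| **DeBFW** | – | Yes | batch of $T$ | $\sqrt B+\min\{T^{3/4},(mT)^{1/4}\}$ |
| **De2BFW** | Yes | Yes | as DeBFW | as DeBFW, plus $\sqrt{\Delta T}$ |

### 1.2 Related Work

**Online optimization with delayed feedback.** Weinberger and Ordentlich [17] identified the rate $\sqrt{dT}$ for a constant delay $d$. Quanrud and Khashabi [2] obtained $O(\sqrt B)$ for arbitrary delays, using projections. Joulani, György and Szepesvári [18] expressed the cost of delays through the drift of the iterates, as we do. Wan, Tu and Zhang [3] gave a delayed version of Online Frank-Wolfe [8].

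**Projection-free and parallel optimization.** Weibel, Gaillard, Koolen and Taylor [5] and Aggarwal [6] showed that the dimension-free minimax regret with $K$ sequential calls per round is $\Theta(\sqrt T+(T^3/K)^{1/4})$; see also [7]. For a single batch, the best bounds we know of are $T^{3/4}$ [8] and $m^{1/4}\sqrt T$. The latter comes from Gaussian perturbations [9], averaged over the batch as in [10].

In offline optimization, Dubois-Taine et al. [11] parallelized Frank-Wolfe by smoothing its dual. Bubeck et al. [12] and Carmon et al. [13] obtained accelerated parallel methods for nonsmooth functions.

Our algorithm borrows dual smoothing from [9, 11], the reweighting of Gaussian queries from [13], an infeasible companion iterate from [14], and the caching of oracle answers from [15]. The new part is an online update whose dual point can move far beyond the smoothing radius with each batch, together with its potential analysis. Our lower bound builds on the chain of vertices of [5], as explained in Section 3.

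**Distributed online optimization.** Wan et al. [19] obtained a nearly optimal dependence on the spectral gap. Qiu, Zhang and Achddou [4] extended this to unknown delays and separated the delay term from the network term, but their algorithm projects onto $\mathcal K$. Since $\Delta=O(\rho^{-1/2}\log n)$ by the Chebyshev argument of [21], our network term is at most of the order of theirs.

## 2 Batched Projection-Free Algorithms under Delayed Feedback

Section 2.1 gives the assumptions and tools. Sections 2.2 and 2.3 treat the centralized and distributed settings. The proofs are in the supplementary material.

### 2.1 Preliminaries

Norms are Euclidean, and $C$ denotes an absolute constant whose value may change. The letter $\xi$ denotes a standard Gaussian vector in $\mathbb R^m$.

**Assumption 1.** The set $\mathcal K$ has diameter at most $D$, and $\mathbb E\max_{v\in\mathcal K}\langle\xi,v\rangle\le\omega D$ for some $\omega\ge1$.

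**Assumption 2 (Lipschitz).** All observed subgradients have norm at most $G$.

The choice $\omega=\sqrt m$ is always valid. The algorithms know $T,G,D$ and $\omega$. Outside the statements of the theorems, we rescale so that $G=D=1$. Define

$$\Psi=\min\big\{T^{3/4},\ \omega^{1/2}T^{1/4}\big\}+\min\Big\{\Big(\frac{T^3}{K}\Big)^{1/4},\ \Big(\frac{\omega T^2}{K}\Big)^{1/3}\Big\},\qquad R_0=20\sqrt T+2\Psi .$$

**Smoothed oracle.** Let $\sigma=1/\omega$ and $H(w)=\mathbb E\max_{v\in\mathcal K}\langle w+\sigma\xi,v\rangle$. The following facts are standard.

**Lemma 1 (see [9, 13]).** *The function $H$ is convex and differentiable, and $\nabla H(w)=\mathbb E\,\mathrm{LO}(w+\sigma\xi)\in\mathcal K$. It satisfies $H(0)\le1$ and $H(w)\ge\langle w,u\rangle$ for all $u\in\mathcal K$. For $\zeta\in\mathbb R^m$, the weight $W=\exp(\langle\zeta,\xi\rangle-\|\zeta\|^2/2)$ satisfies*

$$\mathbb E[W\phi(\xi)]=\mathbb E\,\phi(\xi+\zeta),\qquad \mathbb EW^2=e^{\|\zeta\|^2},\qquad \mathbb EW^4=e^{6\|\zeta\|^2}$$

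*for every bounded measurable $\phi$.*

**Delay mechanism.** To cover both settings, we consider one learner whose subgradient $g_t$ is a sum of $n$ *pieces*. Each piece has weight $1/n$, norm at most $1/n$, and its own delay. Let $o_t$ be the weight of the pieces from rounds $1,\dots,t$ that have not arrived by the end of round $t$. The learner can compute $B_t=\sum_{s\le t}o_s$ by counting arrivals. A piece with delay $d$ is counted in at most $d-1$ rounds, so $B_t\le B$.

### 2.2 Centralized Algorithm

The learner keeps three vectors. The decision $x$ lies in $\mathcal K$. The point $p$ takes unconstrained gradient steps. The dual point $w$ absorbs the part of these steps that pushes $p$ out of $\mathcal K$. For a target regret $R\ge R_0$, set

$$\ell=\frac1R,\qquad\eta=\frac\ell8,\qquad\varepsilon=\frac RT,\qquad J=\Big\lceil\frac{T^3}{R^4}\Big\rceil .$$

> **Algorithm 1: Batched Frank-Wolfe (BFW) update**
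>
> **Input:** a state $(x,p,w)$, initially $(0,0,0)$, and a vector $h$ with $\|h\|\le2$.
>
> 1. Set $\tilde p=p-\eta h$, $z=\tilde p-x$ and $r=\max\{\|z\|,\varepsilon\}$.
> 2. Set $\alpha=\ell/r$, $\gamma=\alpha/J$ and $x^0=x$.
> 3. For $j=1,\dots,J$:
>    - set $z_j=z-4(x^{j-1}-x)$ and $q_j=w+\alpha z_j$;
>    - obtain $v_j\in\mathcal K$ and $\lambda_j\in[0,1/\gamma]$ from one of the two rules below;
>    - set $x^j=x^{j-1}+\gamma\lambda_j(v_j-x^{j-1})$;
>    - leave the loop if $\|x^j-x\|^2\ge\ell r$.
> 4. Let $\tau$ be the number of steps made, and set $b=\gamma\sum_{j\le\tau}z_j$.
> 5. Return $(x^\tau,\ \tilde p-b,\ w+b)$.

**Reweighting rule, used when $J\le K$.** The point $q_1=w+\alpha z$ is known before the loop. In one batch, query $v_j=\mathrm{LO}(q_1+\sigma\xi_j)$ for $j\le J$, with fresh independent $\xi_j$. At step $j$, set

$$\zeta_j=\frac{q_j-q_1}{\sigma},\qquad W_j=\exp\big(\langle\zeta_j,\xi_j\rangle-\|\zeta_j\|^2/2\big),\qquad\lambda_j=\min\{W_j,1/\gamma\}.$$

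**Caching rule, used when $J>K$.** Group the updates into epochs of length $L=\lfloor R/(3\omega)\rfloor$. Each update submits $K$ queries $\mathrm{LO}(w^\circ+\sigma\xi)$ with fresh independent Gaussians, where $w^\circ$ is the value of $w$ at the start of its epoch. Let $S$ contain the $KL$ answers of the previous epoch, with $S=\{0\}$ in the first epoch. Take $\lambda_j=1$ and $v_j\in\arg\max_{v\in S}\langle z_j,v\rangle$.

Both rules use one batch per update, and each $x^j$ is a convex combination of points of $\mathcal K$. The analysis uses the potential

$$V(x,p,w)=H(w)+\tfrac12\|p\|^2+\tfrac12\|p-x\|^2 .$$

The loop makes progress however it ends. If it runs to completion, the transfer of $b$ from $p$ to $w$ lowers $V$. If it stops early, the movement of $x$ lowers $V$ by as much.

**Lemma 2.** *One update changes $V$ by at most $-\eta\langle h,x\rangle-\ell r/2+2/T+N$, where*

$$N=\sum_{j\le\tau}\Big(2\|x^j-x^{j-1}\|^2+\gamma\big\langle\nabla H(q_j)-x^{j-1}-\lambda_j(v_j-x^{j-1}),\,z_j\big\rangle\Big).$$

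**Lemma 3.** *Run Algorithm 1 from its initial state for a fixed number of updates, at most $T$, with $R\ge R_0$. Suppose each input $h_t$ is determined before the Gaussian vectors of update $t$ are drawn. Let $x_t$ be the decision before that update, and $r_t$ the value of $r$ in it. Then*

$$\mathbb E\max_{u\in\mathcal K}\sum_t\big(\langle h_t,x_t-u\rangle+4r_t\big)\le CR .$$

Many delayed subgradients may arrive together, while Algorithm 1 accepts only bounded inputs. We therefore pass them through a buffer.

> **Algorithm 2: DeBFW**
>
> Start Algorithm 1 with $R=R_0$, and set $y=0$, $\mu=0$. For $t=1,\dots,T$:
>
> 1. Play the current decision $x_t$.
> 2. Add the pieces that arrive to $y$, and their weights to $\mu$.
> 3. Set $\pi=2/\max\{\mu,2\}$ and $h_t=\pi y$. Multiply $y$ and $\mu$ by $1-\pi$.
> 4. Apply Algorithm 1 with input $h_t$.
> 5. If $B_t>R^2$, double $R$ until $R^2\ge B_t$ and restart Algorithm 1, keeping $y$ and $\mu$.

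**Lemma 4.** *The inputs satisfy $\|h_t\|\le2$. Moreover, $Y_t=\sum_{s\le t}(g_s-h_s)$ satisfies*

$$\|Y_t\|^2+2\sum_{s\le t}\|Y_s\|\le4B_t .$$

**Theorem 1.** *Under Assumptions 1 and 2, for every integer $K\ge1$, Algorithm 2 makes one batch of at most $K$ oracle calls per round and satisfies*

$$\mathbb E\,\mathcal R_T\le C\,GD\big(\sqrt B+\Psi\big).$$

*In particular, take $\omega=\sqrt m$ and $K\ge\min\{\sqrt{mT},T^2/m\}$, which holds for $K=T$. Then*

$$\mathbb E\,\mathcal R_T\le C\,GD\big(\sqrt B+\min\{T^{3/4},(mT)^{1/4}\}\big).$$

**Discussion.** Substituting Lemma 1 of [1] into Theorem 1 of [1] gives a bound of order

$$\Big(1+\frac G{\beta D}\Big)GD\sqrt{mB}+\beta D^2\sqrt T$$

for $\beta$-smooth losses. With the same batch size $K=\lceil\sqrt T\rceil$, our bound is of order

$$GD\Big(\sqrt B+\min\{T^{3/4},(mT)^{1/4}\}+\min\{T^{5/8},m^{1/6}\sqrt T\}\Big).$$

Theorem 1 also shows that the sequential rate $\sqrt T+(T^3/K)^{1/4}$ of [5, 6] is reached with simultaneous calls whenever $m\le T^2/K$.

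The inner loop is sequential, but it never calls the oracle. It costs $O(Jm)$ arithmetic operations under the reweighting rule and $O(JKLm)$ under the caching rule.

### 2.3 Distributed Algorithm

Before the first round, the agents fix a common random seed and a breadth-first spanning tree, whose diameter is at most $2\Delta$. For a tree edge $(i,j)$, let $r_{ij}\le2\Delta-1$ be the largest tree distance from $i$ to an agent on its own side of that edge. The agents sum their feedback along the tree by standard pipelined message passing.

> **Algorithm 3: De2BFW, for agent $i$ in round $t$**
>
> 1. Play the decision of a local copy of Algorithm 2, run with the common seed.
> 2. Form the pair $P^i_t=\frac1n\big(\sum_{s\in\mathcal F^i_t}\nabla f^i_s(x^i_s),\ |\mathcal F^i_t|\big)$.
> 3. For each tree neighbor $j$, put $s=t-r_{ij}$ and send $M_{ij}(s)=P^i_s+\sum_{l\ne j}M_{li}(s)$, where $l$ ranges over the tree neighbors of $i$.
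> 4. Put $s=t-2\Delta$. Give $P^i_s+\sum_lM_{li}(s)$ to the local copy as the sum and weight of its arrivals, and complete its round.
>
> Quantities with $s\le0$ are zero.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 3 makes one batch of at most $K$ oracle calls per agent and round, and satisfies*

$$\mathbb E\,\mathcal R_T\le C\,GD\big(\sqrt B+\sqrt{\Delta T}+\Psi\big).$$

## 3 Lower Bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $m,K,T\ge1$, a constant delay $d\le T$, and any connected graph with $n$ agents and diameter $\Delta\le T$. Put $\Lambda=\log(2nKT)$. For every randomized algorithm whose decisions are almost surely feasible, there are a set $\mathcal K\subset\mathbb R^m$ of diameter at most $D$, an oracle for it, and a fixed sequence of $G$-Lipschitz linear losses such that*

$$\mathbb E\,\mathcal R_T\ge c\,GD\Big(\sqrt{dT}+\sqrt{\Delta T}+\min\big\{T^{3/4},(mT/\Lambda)^{1/4}\big\}\Big).$$

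Taking $d=\lfloor B/T\rfloor$ and applying Theorem 2 gives the minimax rate.

**Corollary 1.** *Let $T\le B\le T^2$, $\Delta\le T$ and $K\ge\min\{\sqrt{mT},T^2/m\}$. On every graph and in every dimension, the minimax expected regret for total delay at most $B$ is*

$$\Theta\Big(GD\big(\sqrt B+\sqrt{\Delta T}+\min\{T^{3/4},(mT)^{1/4}\}\big)\Big),$$

*up to a factor $\Lambda^{1/4}$ in the last term.*

**Discussion.** The first two terms follow from known blocking arguments [17, 19]. For the third, we start from the construction of Weibel et al. [5]. It is a randomly rotated chain of slightly shrunk vertices, each made of a common walk and a private coordinate. A small ball answers uninformative queries. For one call per round, their proof gives $T^{3/4}$ in dimension of order $T^{7/2}$.

We tune the private coordinate to the dimension. We also replace the small ball by a *unit* ball cut by thin slabs, which plays a role similar to the wall function of [12]. These changes give the tight dependence on $m$, against whole batches.

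The term of $\Psi$ that depends on $K$ is also necessary in a wide range. Aggarwal [6] proves that a learner that is feasible on all instances and makes $Q<T^2$ calls in total has regret $\Omega(GD\,T(Q+1)^{-1/4})$, for convex losses in dimension $O(\sqrt Q\log(2Q))$. Together with Theorem 3, this makes Theorems 1 and 2 tight up to $\Lambda^{1/4}$ for every $K$, provided that $m\ge C\sqrt{KT}\log(2KT)$.

## 4 Concluding Remarks

With one batch of linear optimization calls per round, the costs of delay, communication and dimension add up. For a single agent with polynomial batches, the dimension-free rate $\sqrt B$ is attainable exactly when $m\lesssim B^2/T$ or $B\gtrsim T^{3/2}$, up to a logarithm. We have not removed the factor $\Lambda^{1/4}$, and we do not prove optimality when both the dimension and the batch size are small.

---

# Supplementary Material

Within an update, write $\delta_j=x^j-x$ and $\varphi=\tau/J$. Since $r\ge\varepsilon$ and $R\ge20\sqrt T$,

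$$\alpha\le\frac T{R^2}\le\frac1{400},\qquad \ell\varepsilon=\frac1T,\qquad J\gamma^2=\frac{\alpha^2}J\le\frac1T.\tag{1}$$

If $j\le\tau$, the loop did not stop before step $j$, so $\|\delta_{j-1}\|^2<\ell r=\alpha r^2$. It follows that

$$\|\delta_{j-1}\|\le\sqrt\alpha\,r\le\frac r{20},\qquad\|z_j\|\le1.2\,r,\qquad\|q_j-w\|\le1.2\,\ell,\qquad\|b\|\le1.2\,\varphi\ell.\tag{2}$$

## A Analysis of Algorithms 1 and 2

### A.1 Auxiliary Lemmas

**Proof of Lemma 2.** We first replace $p$ by $\tilde p=x+z$. By convexity of the two quadratic terms,

$$V(x,\tilde p,w)-V(x,p,w)\le-\eta\langle h,\tilde p+z\rangle\le-\eta\langle h,x\rangle+4\eta r=-\eta\langle h,x\rangle+\frac{\ell r}2.\tag{3}$$

Let $X$ be the remaining change of $V$, from $(x,\tilde p,w)$ to the returned state. We have $w+b=(1-\varphi)w+\frac1J\sum_{j\le\tau}q_j$. Using the convexity of $H$ twice,

$$H(w+b)-H(w)\le\frac1J\sum_{j\le\tau}\big(H(q_j)-H(w)\big)\le\gamma\sum_{j\le\tau}\langle\nabla H(q_j),z_j\rangle .$$

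Since $z_j=z-4\delta_{j-1}$, telescoping the squares gives

$$\sum_{j\le\tau}\langle\delta_j-\delta_{j-1},z_j\rangle=\langle\delta_\tau,z\rangle-2\|\delta_\tau\|^2+2\sum_{j\le\tau}\|\delta_j-\delta_{j-1}\|^2 .$$

Now $\delta_j-\delta_{j-1}=\gamma\lambda_j(v_j-x^{j-1})$. By the definition of $N$, the last two displays imply

$$H(w+b)-H(w)\le N+\langle\delta_\tau,z\rangle-2\|\delta_\tau\|^2+\gamma\sum_{j\le\tau}\langle x+\delta_{j-1},z_j\rangle.\tag{4}$$

The quadratic terms change by

$$\begin{aligned}&\tfrac12\|\tilde p-b\|^2-\tfrac12\|\tilde p\|^2+\tfrac12\|z-\delta_\tau-b\|^2-\tfrac12\|z\|^2\\&\qquad\le-\langle x+2z,b\rangle-\langle\delta_\tau,z\rangle+\|\delta_\tau\|^2+\tfrac32\|b\|^2,\end{aligned}$$

where we used $\langle\delta_\tau,b\rangle\le\frac12\|\delta_\tau\|^2+\frac12\|b\|^2$. Adding (4) yields

$$X\le N-\|\delta_\tau\|^2+\tfrac32\|b\|^2-\gamma\sum_{j\le\tau}\langle2z-\delta_{j-1},z_j\rangle .$$

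By (2) and the inequality $\|z\|^2\ge r^2-\varepsilon r$,

$$\langle2z-\delta_{j-1},z_j\rangle\ge2\|z\|^2-9\|z\|\,\|\delta_{j-1}\|\ge1.55\,r^2-2\varepsilon r .$$

Also $\gamma\tau r=\varphi\ell$ and $\frac32\|b\|^2\le2.16\,\varphi\alpha\ell r\le0.55\,\varphi\ell r$. Therefore

$$X\le N-\|\delta_\tau\|^2-\varphi\ell r+2\ell\varepsilon .$$

When the loop ends, $\varphi=1$ or $\|\delta_\tau\|^2\ge\ell r$. In both cases $X\le N-\ell r+2/T$. Adding (3) proves the lemma. ∎

The next lemma controls the caching rule. Its proof combines the classical double-sample argument with counting by the perceptron mistake bound, as in [16].

**Lemma 5.** *Let $S$ consist of $M$ independent copies of $\mathrm{LO}(w^\circ+\sigma\xi)$, and define*

$$\Gamma=\sup_{\|q-w^\circ\|\le\sigma,\ \|z\|=1}\Big(\langle\nabla H(q),z\rangle-\max_{v\in S}\langle v,z\rangle\Big)_+ .$$

*Then $\mathbb E\,\Gamma\le C/\sqrt M$.*

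**Proof.** Let $P_q$ be the law of $\mathrm{LO}(q+\sigma\xi)$. For $\theta\in(0,1]$ and a unit vector $z$, put

$$A(z,\theta)=\Big\{v:\langle v,z\rangle>\max_{v'\in S}\langle v',z\rangle+\theta\Big\},\qquad\psi(\theta)=\sup_zP_{w^\circ}(A(z,\theta)).$$

We first show that

$$\mathbb E\,\psi(\theta)\le C(\theta^2M)^{-3/4}.\tag{5}$$

Let $k=\lfloor\theta^{-2}\rfloor$. We may assume $k\le M$, since (5) is trivial otherwise. Draw a second independent sample $S'$ of size $M$. Let $U$ be the largest number of its points that lie in one set $A(z,\theta)$. Then $\mathbb E\psi(\theta)\le\mathbb EU/M$.

Suppose $U\ge i\ge1$, with witness $z$. Every difference $v'-v$, with $v'\in S'\cap A(z,\theta)$ and $v\in S$, has norm at most $1$ and inner product more than $\theta$ with $z$. Start from $z'=0$, and add such a difference whenever its inner product with $z'$ is nonpositive. After $k'$ additions, $k'\theta\le\|z'\|\le\sqrt{k'}$, so the process stops within $k$ additions. The final $z'$ ranks at least $i$ points of $S'$ strictly above all of $S$.

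This $z'$ is a difference of two sums, each of at most $k$ of the $2M$ sampled points. The number of such candidates is at most

$$\binom{2M+k}{k}^2\le(3eM/k)^{2k}.$$

We may draw the $2M$ points first and then split them uniformly into $S$ and $S'$. The candidates do not depend on the split. For a fixed candidate, with ties broken by index, the $i$ highest points all fall in $S'$ with probability at most $2^{-i}$. Hence $\mathbb P(U\ge i)\le(3eM/k)^{2k}2^{-i}$, and

$$\mathbb EU\le2k\log_2(3eM/k)+2\le CM(k/M)^{3/4}.$$

This proves (5).

If $\|q-w^\circ\|\le\sigma$, Lemma 1 and Hölder's inequality give $P_q(A)\le e^{3/2}P_{w^\circ}(A)^{3/4}$ for every measurable $A$. Since $\mathcal K$ has diameter at most $1$,

$$\Gamma\le\sup_{q,z}\int_0^1P_q(A(z,\theta))\,d\theta\le\int_0^1\min\{1,e^{3/2}\psi(\theta)^{3/4}\}\,d\theta .$$

By Jensen's inequality and (5),

$$\mathbb E\,\Gamma\le\int_0^\infty\min\{1,C(\theta^2M)^{-9/16}\}\,d\theta\le\frac C{\sqrt M}.\qquad∎$$

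**Proof of Lemma 3.** Initially $V=H(0)\le1$. At the end $w+p=-\eta\sum_th_t$, so for every $u\in\mathcal K$,

$$V\ge\langle w,u\rangle+\langle p,u\rangle-\tfrac12\|u\|^2\ge-\eta\sum_t\langle h_t,u\rangle-\tfrac12 .$$

Summing Lemma 2 and using $\ell/2=4\eta$, we obtain

$$\eta\sum_t\big(\langle h_t,x_t-u\rangle+4r_t\big)\le\frac72+\sum_tN_t .$$

The right side does not depend on $u$, and $1/\eta=8R$. It remains to show that $\mathbb E\sum_tN_t\le C$.

*Reweighting rule.* We claim that $\|\zeta_j\|\le1$ for $j\le\tau$. If $J=1$, this holds because $\zeta_1=0$. If $J>1$, then $R<T^{3/4}$, so $R\ge2\Psi$ forces $R\ge2\omega^{1/2}T^{1/4}$. By (1) and (2),

$$\|\zeta_j\|=4\omega\alpha\|\delta_{j-1}\|\le4\omega\ell\sqrt\alpha\le\frac{4\omega\sqrt T}{R^2}\le1 .$$

Condition on the history before the batch and on $\xi_1,\dots,\xi_{j-1}$. This determines the event $\{j\le\tau\}$ and, on that event, $x^{j-1}$, $z_j$ and $q_j$. The vector $\xi_j$ is still standard Gaussian. By Lemma 1,

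$$\mathbb E\big[W_j(v_j-x^{j-1})\big]=\nabla H(q_j)-x^{j-1},\qquad\mathbb EW_j^2\le e .$$

Moreover, $0\le\gamma(W_j-\lambda_j)=(\gamma W_j-1)_+\le\gamma^2W_j^2/4$. The $j$-th term of $N$ therefore has conditional expectation at most

$$2e\gamma^2+1.2\,r\cdot\frac{e\gamma^2}4\le(6+r)\gamma^2 .$$

Since $J\ge J^{3/4}\ge T^{9/4}/R^3$, we have $Jr\gamma^2=\alpha\ell/J\le T/(R^3J)\le1/T$. With (1), this gives $\mathbb EN_t\le7/T$.

*Caching rule.* Here $T^3/R^4>K$, so $R\ge2\Psi$ forces $R^3\ge\omega T^2/K$. Consequently

$$\omega\le\frac{KR^3}{T^2}<\frac TR\le\frac R{400},\qquad\text{and so}\qquad L\ge\frac R{6\omega}\ge1 .$$

Consider an epoch other than the first, and let $w^\circ$ be the value of $w$ at the start of the previous epoch. By (2), every point $q_j$ of the current epoch lies within $2L\cdot1.2\,\ell\le\sigma$ of $w^\circ$. By the choice of $v_j$, together with (1) and (2),

$$N_t\le\frac2T+\gamma\sum_{j\le\tau}\|z_j\|\,\Gamma\le\frac2T+1.2\,\ell\,\Gamma .$$

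Lemma 5 applies with $M=KL$, conditionally on the history at the start of the previous epoch. In the first epoch, the same bound holds with $1$ in place of $\Gamma$. Thus

$$\mathbb E\sum_tN_t\le2+\frac{1.2\,L}R+\frac{CT}{R\sqrt{KL}}\le3+C\sqrt{\frac{\omega T^2}{KR^3}}\le C.\qquad∎$$

**Proof of Lemma 4.** The buffer always satisfies $\|y\|\le\mu$, so $\|h_t\|\le2$. Let $\chi_t$ be $o_t$ plus the value of $\mu$ at the end of round $t$, with $\chi_0=0$. The vector $Y_t$ is the sum of $y$ and the pieces that have not arrived, so $\|Y_t\|\le\chi_t$.

Before step 3 of round $t$, the buffer has weight $\chi_{t-1}+1-o_t$. That step removes weight $2$, or empties the buffer. Hence

$$\chi_t=\max\{o_t,\ \chi_{t-1}-1\},\qquad\chi_t\le\chi_{t-1}+1 .$$

If $\chi_t=o_t$, then $\chi_t^2-\chi_{t-1}^2\le2\chi_t=4o_t-2\chi_t$. Otherwise $\chi_t^2-\chi_{t-1}^2=-2\chi_t-1$. In both cases $\chi_t^2-\chi_{t-1}^2+2\chi_t\le4o_t$. Summing over rounds proves the lemma. ∎

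### A.2 Proof of Theorem 1

We prove the bound for subgradients split into any number of pieces. A *phase* is a maximal interval of rounds that use the same $R$. The phases depend only on the delays, so they are deterministic. Their values of $R$ at least double from one phase to the next and never exceed $\max\{R_0,2\sqrt B\}$. Therefore

$$\sum_{\text{phases}}R\le2\max\{R_0,2\sqrt B\}\le C(\sqrt B+\Psi).\tag{6}$$

For the analysis only, let $\bar p_t$ be the projection onto $\mathcal K$ of the point $\tilde p$ of round $t$. Projection is nonexpansive and $x_t\in\mathcal K$, so $\|x_t-\bar p_t\|\le r_t$. By convexity, the regret against $u$ is at most

$$\sum_t\langle g_t,x_t-u\rangle=\sum_t\Big(\langle h_t,x_t-u\rangle+\langle g_t-h_t,x_t-\bar p_t\rangle\Big)+\sum_t\langle g_t-h_t,\bar p_t-u\rangle .$$

In the first sum, $\langle g_t-h_t,x_t-\bar p_t\rangle\le3r_t$. By Lemma 3, each phase contributes at most $CR$ in expectation, even after maximizing over $u$.

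Summation by parts bounds the second sum by

$$\sum_{t<T}\|Y_t\|\,\|\bar p_{t+1}-\bar p_t\|+\|Y_T\| .$$

Suppose round $t+1$ belongs to a phase with parameter $R$. Then $B_t\le R^2$, and there are two cases.

- If $t$ is in the same phase, (2) gives $\|\bar p_{t+1}-\bar p_t\|\le1.2\,\ell+2\eta\le2/R$. By Lemma 4, these rounds contribute at most $2R^2\cdot2/R=4R$ for the phase.
- If the phase starts at $t+1$, the term is at most $\|Y_t\|\le2R$.

Finally, $\|Y_T\|\le2\sqrt B$. With (6), this proves the first bound.

For the second bound, take $\omega=\sqrt m$. If $K\ge\sqrt{mT}$, then $(\omega T^2/K)^{1/3}\le\sqrt T\le\sqrt B$. If $K\ge T^2/m$, then $(T^3/K)^{1/4}\le\min\{T^{3/4},(mT)^{1/4}\}$. ∎

## B Analysis of Algorithm 3

**Proof of Theorem 2.** For distinct tree neighbors $l,j$ of $i$, we have $r_{li}\le r_{ij}-1$. So every message needed in step 3 arrived in an earlier round. By induction on $r_{ij}$, the message $M_{ij}(s)$ is the sum of $P^l_s$ over the agents $l$ on $i$'s side of the edge. Since every $r_{li}$ is less than $2\Delta$, each agent obtains the same pair $\sum_{l=1}^nP^l_{t-2\Delta}$ in step 4.

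The local copies have the same inputs, Gaussian vectors and tie-breaking, so they play a common point $x_t$. Their pieces $\frac1n\nabla f^i_t(x_t)$ sum to a subgradient of $F_t$ at $x_t$, and arrive with delays $d^i_t+2\Delta$. Section A.2 applies with total delay $B+2\Delta T$, which proves the theorem. ∎

## C Proof of Theorem 3

It suffices to force the terms on separate instances, since their maximum is at least a third of their sum. By scaling, we may use $1$-Lipschitz losses and sets of diameter at most $4$. For each random instance below, averaging yields a fixed instance with at least the same expected regret.

### C.1 The delay and network terms

Take two agents at distance $\Delta$. Every agent is at distance at least $\Delta/2$ from one of them. So one of the two, say $i$, has at least $n/2$ agents at distance at least $\Delta/2$.

Let $\mathcal K$ be the segment $[-1,1]$ on the first coordinate axis. Cut time into blocks of length $l=\max\{d,\lceil\Delta/2\rceil\}$. In each complete block, these distant agents receive the first coordinate times a common, fresh random sign as their loss. All other losses are zero.

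No information on a block's sign reaches $i$ in time to affect a decision in that block. The expected loss of $i$ is therefore zero. By Khintchine's inequality, the best fixed point has expected loss at most $-\frac l2\sqrt{\lfloor T/l\rfloor/2}$. The expected regret is thus $\Omega(\sqrt{lT})=\Omega(\sqrt{dT}+\sqrt{\Delta T})$.

### C.2 The dimension term

Let $C_1=16000$. If $m<C_1T\Lambda$, this term is $O(\sqrt T)$ and Section C.1 covers it. Otherwise, set

$$k=\Big\lfloor\min\Big\{\sqrt T,\ \sqrt{m/(C_1T\Lambda)}\Big\}\Big\rfloor\ge1,\qquad\nu=\frac1{20k\sqrt T}.$$

It suffices to prove $\mathbb E\mathcal R_T=\Omega(\sqrt{kT})$. We give all agents the same loss, reveal it without delay, and let them share everything. This leaves one learner with batches of $nK$ queries.

**The instance.** Let $a_1,b_1,\dots,a_{T+1},b_{T+1}$ be a uniformly random orthonormal family in $\mathbb R^m$. For $j,t\le T+1$, define

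$$\kappa_j=1-\frac{j-1}{2T},\qquad v_j=\frac{\kappa_j}{\sqrt T}\Big(\sum_{i\le j}a_i+k\,b_j\Big),$$

$$\mathcal C_t=\big\{x:\ \|x\|\le1,\ \ |\langle x,a_i\rangle|\le\nu\text{ and }|\langle x,b_i\rangle|\le\nu\text{ for all }i\le t\big\}.$$

Let $\mathcal K=\mathrm{conv}(\mathcal C_{T+1}\cup\{v_1,\dots,v_{T+1}\})$. It contains $0$. Since $k^2\le T$, it lies in the ball of radius $2$.

For a query $z$, let $c_t(z)$ be the point of least norm among the maximizers of $\langle z,\cdot\rangle$ on $\mathcal C_t$. The oracle returns the first maximizer of $\langle z,\cdot\rangle$ in the list

$$c_{T+1}(z),\ v_1,\ \dots,\ v_{T+1}.$$

This is an exact oracle for $\mathcal K$. The loss is zero for $t<k$. For $t\ge k$, it is $\langle g_t,\cdot\rangle$ with the unit vector

$$g_t=\frac1{\sqrt{2k}}\sum_{i=t-k+1}^t(b_i-a_i).$$

**An ideal run.** In the ideal run, a query $z$ of round $t$ is answered by the first maximizer in the shorter list $c_t(z),v_1,\dots,v_{t+1}$. Let $\mathcal H_t$ be generated by the learner's seed and by $(a_i,b_i)_{i\le t}$. By induction, the decision $x_t$ and the queries of round $t$ in this run are $\mathcal H_t$-measurable.

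For any such vector $z$, let $z^\perp$ be its component orthogonal to $(a_i,b_i)_{i\le t}$. Let $\mathcal E$ be the event that, in every round $t$, all these vectors satisfy

$$|\langle z,a_i\rangle|\le\nu\|z^\perp\|,\qquad|\langle z,b_i\rangle|\le\nu\|z^\perp\|\qquad\text{for all }i>t.\tag{7}$$

Given $\mathcal H_t$, each $a_i$ or $b_i$ with $i>t$ is uniform on the unit sphere of a subspace of dimension $m-2t\ge m/2$. A uniform unit vector in $\mathbb R^{m'}$ has a given coordinate larger than $\nu$ with probability at most $e^{-m'\nu^2/2}$ [20]. Since $m\nu^2/4\ge10\Lambda$, a union bound gives

$$\mathbb P(\mathcal E^c)\le4T^2(nK+1)(2nKT)^{-10}\le\frac1{100T}.$$

**Claim 1.** *On $\mathcal E$, the real run and the ideal run coincide.*

*Proof of claim.* By induction over rounds, it suffices to compare the two answers to a query $z$ of round $t$ that satisfies (7).

First, $c_t(z)^\perp$ is a multiple of $z^\perp$. Otherwise, projecting this component onto the span of $z^\perp$ would preserve feasibility and value while reducing the norm. As $\|c_t(z)^\perp\|\le1$, (7) shows that $c_t(z)\in\mathcal C_{T+1}$. Since $\mathcal C_{T+1}\subseteq\mathcal C_t$, we get $c_{T+1}(z)=c_t(z)$. The set $\mathcal C_t$ contains $0$, and it contains $z^\perp/\|z^\perp\|$ when $z^\perp\ne0$. Hence

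$$\langle z,c_{T+1}(z)\rangle\ge\|z^\perp\|.\tag{8}$$

Next, let $j\ge t+2$ and write $A_j=\langle z,v_j\rangle/\kappa_j$. By (7),

$$|A_j-A_{t+1}|\le\frac{(j-t-1+2k)\,\nu\|z^\perp\|}{\sqrt T}\le\frac{3(j-t-1)}{20T}\|z^\perp\| .$$

Suppose the real oracle returns $v_j$. Then (8) implies $A_j\ge\|z^\perp\|$, and so

$$\begin{aligned}\langle z,v_{t+1}-v_j\rangle&=(\kappa_{t+1}-\kappa_j)A_j-\kappa_{t+1}(A_j-A_{t+1})\\&\ge\frac{j-t-1}T\Big(\frac12-\frac3{20}\Big)\|z^\perp\|\ \ge\ 0 .\end{aligned}$$

This is impossible, because $v_{t+1}$ precedes $v_j$ in the list. The first maximizer therefore lies in the shorter list, and the two answers agree. ∎

**Claim 2.** *For $k\le t\le T$ and every $x\in\mathcal K$,*

$$\langle g_t,x\rangle\ge-\sqrt{k/2}\,\big(3\nu+\langle a_{t+1},x\rangle\big).$$

*Proof of claim.* Consider the linear function $\langle g_t+\sqrt{k/2}\,a_{t+1},\cdot\rangle$. At $v_j$, it equals $\kappa_j(t-j)/\sqrt{2kT}\ge0$ if $t-k<j\le t$, and it equals $0$ for every other $j$. On $\mathcal C_{T+1}$, it is at least $-(\sqrt{2k}+\sqrt{k/2})\nu=-3\nu\sqrt{k/2}$. The bound extends to the convex hull. ∎

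**Conclusion.** On $\mathcal E$, the decision $x_t$ is the same in both runs and almost surely lies in $\mathcal K$. So $\|x_t\|\le2$, and (7) gives $\langle a_{t+1},x_t\rangle\le2\nu$.

For $t\ge k$, the comparator $v_{T+1}$ has loss $-\sqrt{k/2}/(2\sqrt T)$. By Claim 2,

$$\langle g_t,x_t-v_{T+1}\rangle\ge\sqrt{\frac k2}\Big(\frac1{2\sqrt T}-5\nu\Big)\ge\frac14\sqrt{\frac k{2T}} .$$

There are $T-k+1\ge T/2$ such rounds, so the regret on $\mathcal E$ is at least $\sqrt{kT}/12$. Outside $\mathcal E$, it is at least $-4T$. Therefore

$$\mathbb E\,\mathcal R_T\ge\frac{0.99}{12}\sqrt{kT}-0.04\ge0.04\sqrt{kT}.$$

By the choice of $k$, this is $\Omega\big(\min\{T^{3/4},(mT/\Lambda)^{1/4}\}\big)$, which completes the proof of Theorem 3. ∎
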